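# Decentralized Constrained Optimization: Sharp Thresholds for Nearly Identical Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized optimization over strongly connected directed graphs when the private constraint sets of $M$ nodes all lie within Hausdorff distance $\rho$ of one convex set. For intersecting convex sets in a ball of radius $R$, we ask how many rounds are needed to come within $\varepsilon$ of every set.

We find a sharp threshold at $(1-1/M)\rho$. Above it, a number of rounds independent of $R$ and of the dimension suffices. At any fixed fraction of it, on a fixed network and in high dimension, the complexity has order $R/\varepsilon$, as for unrelated sets. This lower bound allows randomization, unlimited local computation, and messages of length polynomial in the dimension. For deterministic methods with one projection per node and round, such as DAGP, the threshold is $\rho$. For two nodes, we determine the high-dimensional minimax error in both models, including its leading constant.

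## 1 Introduction

In the Decentralized Constrained Optimization Problem (DCOP), a network of $M$ nodes solves

$$\min_{x\in\mathbb R^m}\ f(x)=\sum_{v=1}^M f_v(x)\qquad\text{s.t.}\quad x\in\bigcap_{v=1}^M S_v. \tag{1}$$

The smooth convex function $f_v$ and the closed convex set $S_v$ are private to node $v$.

When all the sets are identical, one local projection gives a feasible point, and strongly convex problems can be solved at a linear rate [4]. Different sets are harder to handle. For this case, Shahriari-Mehr, Bosch and Panahi [1] introduced the Double Averaging and Gradient Projection (DAGP) method. Under a spectral assumption, their Theorem 2 states that after $N$ iterations, the objective error and the distance of the averaged iterate to each $S_v$ are $O(1/\sqrt N)$.

Many problems lie between these two cases. For example, the nodes may hold slightly different measurements of one feasible region. Since similarity of the *objectives* saves communication [6, 7], one may hope that similarity of the *constraints* improves the rates of [1].

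We determine how far such an improvement can go. Similarity gives an accuracy of order $\rho$ quickly. The worst-case error then stays on a plateau until the bound for unrelated sets catches up. The height of the plateau depends on how a node may use its own set, and we compute it exactly.

### 1.1 Contributions

The first three results concern intersecting sets in a ball of radius $R$, each within Hausdorff distance $\rho$ of a common convex set. All our lower bounds are worst-case bounds, in a dimension that grows polynomially with the number of rounds.

- **Arbitrary protocols.** We propose Chord Averaging, whose feasibility error approaches $(1-1/M)\rho$ or less at a speed independent of $R$. For fixed $M$, no protocol with messages of polynomial length beats this value by a fixed factor in $o(R/\rho)$ rounds.
- **Projection methods.** For deterministic methods with one projection per node and round, the corresponding threshold is $\rho$. Unrestricted protocols therefore lower the plateau by exactly the factor $1-1/M$.
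- **Two nodes.** The minimax feasibility error after $N$ rounds is $(1+o(1))(4N^2/R^2+\vartheta^{-2})^{-1/2}$, uniformly in $R$ and $\rho$. Here $\vartheta=\rho$ for deterministic projection methods and $\vartheta=\rho/2$ for arbitrary protocols.
- **Graphs and objectives.** On every strongly connected graph with round-trip diameter $D$, the minimax feasibility error for the same class has order $\min\{\rho,DR/N\}$ when $N\ge D$. A plateau also occurs under Slater's condition with a strongly convex objective known to every node.

### 1.2 Literature Review

#### 1.2.1 Decentralized constrained optimization

The methods of [3, 4] treat directed graphs with one common constraint. Individual constraints are studied in [5], and DAGP [1, 2] combines them with directed links and a fixed step size. Complexity bounds for affine constraints are given in [10]. None of these bounds is expressed in terms of the distance between the local sets.

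#### 1.2.2 Similarity and lower bounds

The closest work is that of Arjevani and Shamir [6]. They prove round lower bounds for similar quadratics, under a structural assumption on the algorithm. See [7] for smooth problems over networks. For non-smooth functions, [6] proves a bound $\Omega(1/\varepsilon)$ and notes that rescaling gives $\Omega(\delta/\varepsilon)$ when subgradients differ by at most $\delta$. It lists the non-smooth similar case, and multi-round bounds without structural assumptions, as open questions.

Rescaling a hard instance cannot give our results, because it yields only a constant number of rounds when $\varepsilon$ is comparable to $\rho$. Without similarity, the order $1/\varepsilon$ is also known for proximal oracles [8] and for black-box methods on networks [9]. The exact complexity of nonexpansive fixed-point iteration is found in [11], and [12] studies Douglas–Rachford projection oracles. We know of no earlier threshold or exact complexity for Hausdorff-close constraints.

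#### 1.2.3 Borrowed techniques

Our upper bounds use Blackwell's approachability argument [13], Lan's accelerated level method [16], and Peaceman–Rachford reflections [17]. The projection lower bound uses a resisting oracle [15] and an alternating chain of coordinates, as in [6, 8].

The protocol lower bound reduces from the multiparty pointer-jumping problem of Viola and Wigderson [14]. Its hardness, and the idea of an induction over forests, are theirs. We include a short proof with explicit constants.

### 1.3 Paper Outline

We finish this section with definitions and notation. Section 2 gives the models, the algorithm and the theorems. Section 3 evaluates the bounds on an example. All proofs are in the Appendices.

**Definition 1 (Distances).** We write $d_H(S,K)\le\rho$ if every point of either set is within $\rho$ of the other set. The *feasibility error* of a point is

$$e(x)=\max_v\operatorname{dist}(x,S_v).$$

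**Definition 2 (Round trips and exchanges).** Let $d(u,v)$ be the length of a shortest directed path from $u$ to $v$. The *round-trip diameter* is $D=\max_{u,v}\,[d(u,v)+d(v,u)]$. In an *exchange*, every node delivers one message to all other nodes. This takes one round on the complete graph, and at most $D$ rounds of flooding in general.

### 1.4 Mathematical Notation

Norms are Euclidean, and $P_S$ is the projection onto $S$. Superscripts on iterates denote nodes, and subscripts denote iterations. The letter $C$ denotes a sufficiently large absolute constant. We put

$$\theta=\Big(1-\frac1M\Big)\rho,\qquad \Phi(s,\vartheta)=\Big(\frac{s^2}{R^2}+\frac1{\vartheta^2}\Big)^{-1/2}.$$

Note that $\Phi(s,\vartheta)\ge\min\{R/s,\vartheta\}/\sqrt2$.

## 2 Problem Setting and Proposed Algorithm

### 2.1 Problem Formulation

Except in Theorem 4(c), we take $f=0$ in (1) and seek an output $\hat x$ with small $e(\hat x)$. We compare two models.

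**Protocols.** In each of $N$ rounds, every node sends a $b$-bit message to its out-neighbors. The message is an arbitrary function of the node's data, the messages it has received, and shared random bits. The output is an arbitrary function of all messages sent and of the random bits. A node can report a private answer, to finite precision, as its last message.

**Projection methods.** In each of $N$ rounds, the method chooses $z^1,\dots,z^M\in\mathbb R^m$ and receives $P_{S_1}(z^1),\dots,P_{S_M}(z^M)$. The queries and the output are arbitrary deterministic functions of all earlier replies. DAGP with a fixed initial point is such a method, whatever its gossip matrices and step sizes.

We state upper bounds with real vectors as messages. Appendix E shows that each holds, up to any prescribed additive error, with $b=O(m)$ bits.

### 2.2 Chord Averaging Algorithm

Let $\Pi$ be the orthogonal projection of $(\mathbb R^m)^M$ onto the tuples with zero sum. Define

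$$T=\Pi\{(x^1,\dots,x^M):\ \|x^v\|\le\theta\ \text{for all }v\},\qquad \sigma_v(r)=\max_{s,\tilde s\in S_v}\langle r,s-\tilde s\rangle .$$

Each iteration produces a tuple $X=(x^1,\dots,x^M)$ with $x^v\in S_v$. Let $\bar X_k$ be the mean of the first $k$ tuples. In iteration $k+1$, all nodes form

$$(w^1,\dots,w^M)=\Pi\bar X_k-P_T(\Pi\bar X_k), \tag{2}$$

with $w=0$ in the first iteration. Node $v$ then computes

$$(s^v,\tilde s^v)\in\arg\max\{\langle w^v,s-\tilde s\rangle:\ s,\tilde s\in S_v,\ \|s-\tilde s\|\le2\rho\}, \tag{3}$$

$$r^v\in\arg\min_r\ \sigma_v(r)+2\rho\|w^v-r\|, \tag{4}$$

$$a^v\in\arg\max_{x\in S_v}\ \sum_{u\ne v}\langle r^u,x\rangle, \tag{5}$$

$$q^{vu}\in\arg\min\{\langle w^v,x\rangle:\ x\in S_v,\ \|x-s^u\|\le2\rho\}\quad(u\ne v),\qquad q^{vv}=\tilde s^v, \tag{6}$$

$$x^v=\frac1{M^2}\sum_{u=1}^M\Big[P_{S_v}(a^u)+(M-1)\,q^{vu}\Big]. \tag{7}$$

An iteration takes three exchanges, which carry $(s^v,r^v)$, then $a^v$, and then $x^v$. After $k$ iterations, the output is the center of the smallest ball containing the entries of $\bar X_k$.

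The vector $w$ is the direction in which the nodes currently disagree. If $S_v$ has a long chord along $w^v$, node $v$ can reduce the disagreement by moving to its other end, as in (6). If the chords are short, (4) encloses the sets in thin slabs, and (5) uses these slabs to reduce the disagreement. The weights in (7) make the chord lengths cancel between the two cases.

### 2.3 Complexity Analysis

#### 2.3.1 Assumptions

**Assumption 1.** The graph is strongly connected and has $M\ge2$ nodes.

**Assumption 2.** The sets $S_v$ are compact and convex, lie in the ball of radius $R$ about the origin, and have a common point $x^*$.

**Assumption 3.** There is a compact convex set $K$ with $d_H(S_v,K)\le\rho$ for all $v$, where $\rho>0$.

An *instance* is a family of sets satisfying Assumptions 2 and 3. The graph, $R$ and $\rho$ are known to the nodes. Our algorithms do not know $K$, while the lower bounds for protocols hold even if every node is given $K$. For $M=2$, Assumption 3 is equivalent to $d_H(S_1,S_2)\le2\rho$, as the choice $K=(S_1+S_2)/2$ shows.

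#### 2.3.2 Main Results

Assumption 1 holds throughout. The upper bounds hold for all instances in every dimension.

**Theorem 1 (Threshold for protocols).**

(a) After $k$ iterations, Chord Averaging satisfies $e(\hat x)\le\theta+3\rho\sqrt{M/k}$.

(b) Let $0<\eta<1$ and $m\ge C\eta^{-2}(MN)^4\log(MNb)$. Every $N$-round protocol with $b$-bit messages has an instance on which, with probability at least $3/8$,

$$e(\hat x)\ge(1-\eta)\,\Phi(MN+4,\theta).$$

For fixed $M$, $N$ and $\eta$, the condition in (b) permits messages of length $e^{\kappa m}$ for some $\kappa>0$ and all large $m$.

**Theorem 2 (Threshold for projection methods).**

(a) For $N\ge2$, some $N$-round projection method satisfies

$$e(\hat x)\le\min\Big\{\frac{2R}N,\ \rho\sqrt{1+4/(N-1)^2}\Big\}.$$

(b) If $m\ge(M+1)N+3$, every $N$-round projection method has an instance with $e(\hat x)\ge\Phi(2N+4,\rho)$.

To see the thresholds, fix the graph and the ratio $\varepsilon/\rho$, and let $R/\rho\to\infty$. If $\varepsilon>\theta$, a bounded number of rounds gives error $\varepsilon$. If $\varepsilon<\theta$, a protocol with success probability $2/3$ needs $\Omega(R/\varepsilon)$ rounds in high dimension. Theorem 2(a) attains this order without using similarity. For projection methods, the same statements hold with $\rho$ in place of $\theta$.

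For two nodes, both lower bounds are asymptotically attained along the whole curve.

**Theorem 3 (Two nodes).** Let $M=2$.

(a) For $N\ge2$, some $N$-round projection method satisfies $e(\hat x)\le\Phi(2N-4,\rho)$. Hence, for $\varepsilon<\rho$ and sufficiently large $m$, the optimal number of projection rounds is within $3$ of

$$\frac R2\sqrt{\varepsilon^{-2}-\rho^{-2}}.$$

(b) As $N\to\infty$, some deterministic $N$-round protocol with at most two vectors per message satisfies

$$e(\hat x)\le\big(1+O(N^{-1/3})\big)\,\Phi(2N,\rho/2).$$

The implied constant is absolute.

**Theorem 4 (Graphs and objectives).** Let $N\ge D$. In (b) and (c), also let $m\ge C(N/D)^4\log(MNb)$.

(a) Some deterministic $N$-round protocol with at most $M$ vectors per message satisfies $e(\hat x)\le\min\{2\rho,4DR/N\}$.

(b) Every $N$-round protocol with $b$-bit messages has an instance on which $e(\hat x)\ge\frac1{40}\min\{\rho,DR/N\}$ with probability at least $3/8$.

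(c) Let $f(x)=x_m+\frac\mu2\|x\|^2$, where $x_m$ is the last coordinate and $\mu\in\{0,1\}$, and let $f_v=f/M$. For every protocol as in (b), there are closed convex (unbounded) sets $S_v$, within Hausdorff distance $\rho$ of one closed convex set, such that:

- their intersection contains a unit ball whose center has norm at most $2$;
- with probability at least $3/8$, writing $f^*$ for the optimal value of (1),

$$f(\hat x)-f^*+\sqrt2\,e(\hat x)\ \ge\ \begin{cases}\frac1{40}\min\{\rho,\ D/N\},&\mu=0,\\[4pt] \frac1{80}\min\{\rho,\ D^2/(40N^2)\},&\mu=1.\end{cases}$$

The problems in (c) satisfy the optimality condition assumed in [1]. If the sets were identical, one projection would solve the case $\mu=1$. Thus any $\rho>0$ rules out a dimension-independent linear rate.

## 3 Numerical Illustration

Take $M=2$, $R=1$ and $\rho=10^{-6}$. The table evaluates our formulas and is not a simulation. The entry 600 follows from Theorem 1(a). The other entries are the leading terms $\frac R2\sqrt{\varepsilon^{-2}-\vartheta^{-2}}$ of the optimal number of rounds.

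| $\varepsilon$ | Unrelated sets ($\vartheta=\infty$) | Projection methods ($\vartheta=\rho$) | Protocols ($\vartheta=\rho/2$) |
|---|---|---|---|
| $0.8\rho$ | $6.25\times10^5$ | $3.75\times10^5$ | at most $600$ |
| $0.4\rho$ | $1.25\times10^6$ | $1.15\times10^6$ | $7.50\times10^5$ |
| $0.1\rho$ | $5.00\times10^6$ | $4.97\times10^6$ | $4.90\times10^6$ |

Between the two thresholds, local computation removes almost all the communication. At $\varepsilon=0.1\rho$, similarity and local computation together reduce the leading term by about two percent.

## 4 Conclusion

Hausdorff similarity of the constraints makes accuracies above a sharp threshold cheap, and leaves the order of the high-dimensional complexity below it unchanged. The threshold is $\rho$ for deterministic projection methods, a class that contains DAGP. It is $(1-1/M)\rho$ for arbitrary protocols with messages of polynomial length.

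We have determined the leading constant below the threshold only for two nodes. The constant for $M\ge3$ and the threshold for randomized projection methods remain open. Our lower bounds do not exclude faster asymptotic rates in a fixed dimension.

## References

[1] F. Shahriari-Mehr, D. Bosch, A. Panahi. Decentralized constrained optimization: Double averaging and gradient projection. arXiv:2106.11408.

[2] F. Shahriari-Mehr, A. Panahi. Double averaging and gradient projection: Convergence guarantees for decentralized constrained optimization. arXiv:2210.03232.

[3] C. Xi, U. A. Khan. Distributed subgradient projection algorithm over directed graphs. arXiv:1602.00653.

[4] O. E. Akgün, A. K. Dayı, S. Gil, A. Nedić. Projected push-pull for distributed constrained optimization over time-varying directed graphs. arXiv:2310.06223.

[5] A. Nedić, A. Ozdaglar, P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. *IEEE Trans. Automat. Control* 55, 2010.

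[6] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.

[7] Y. Tian, G. Scutari, T. Cao, A. Gasnikov. Acceleration in distributed optimization under similarity. arXiv:2110.12347.

[8] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[9] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

[10] D. Yarmoshik, N. T. Nguyen, A. Rogozin, A. Gasnikov. Decentralized optimization with mixed affine constraints. arXiv:2602.04479.

[11] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

[12] An exchange law and the cost of unknown angles for Douglas–Rachford projection oracles. arXiv:2612.48343.

[13] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

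[14] E. Viola, A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica* 29, 2009.

[15] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149, 2015.

[17] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16, 1979.

[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## Appendix A: Proof of Theorem 1

### Upper bound

**Lemma 1.** Suppose $\sum_vw^v=0$. Then (3)–(7) are well defined, the points $x^v\in S_v$ lie in a ball of radius $2\rho$, and

$$\sum_v\langle w^v,x^v\rangle\le\theta\sum_v\|w^v\|.$$

*Proof.* Let $h_v$ be the optimal value in (3). It is the support function, evaluated at $w^v$, of the intersection of $S_v-S_v$ with the ball of radius $2\rho$. Both sets have $0$ in their relative interiors. The support function of such an intersection is the infimal convolution of the two support functions, and the infimum is attained [18, Corollary 16.4.1]. Hence $r^v$ exists, and

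$$h_v=\sigma_v(r^v)+2\rho\|w^v-r^v\|.$$

Fix $u$ and put $p^v=P_{S_v}(a^u)$. Then $p^u=a^u$, and $\|p^v-a^u\|\le2\rho$ by Assumption 3. Since $x^*\in S_u$, step (5) gives $\sum_{v\ne u}\langle r^v,a^u-x^*\rangle\ge0$. Since also $x^*\in S_v$ for every $v$,

$$\begin{aligned}\sum_v\langle w^v,p^v\rangle&=\sum_{v\ne u}\langle w^v,p^v-a^u\rangle\\ &\le\sum_{v\ne u}\big[\langle r^v,p^v-x^*\rangle+2\rho\|w^v-r^v\|\big]\le\sum_{v\ne u}h_v.\end{aligned} \tag{8}$$

Next, put $z=P_K(s^u)$, $z^u=s^u$, and $z^v=P_{S_v}(z)$ for $v\ne u$. Every $z^v$ is within $\rho$ of $z$. In particular, $z^v$ is admissible in (6) for $v\neq u$. Using $\langle w^u,\tilde s^u\rangle=\langle w^u,s^u\rangle-h_u$, we obtain

$$\sum_v\langle w^v,q^{vu}\rangle\le\sum_v\langle w^v,z^v-z\rangle-h_u\le\rho\sum_v\|w^v\|-h_u. \tag{9}$$

Add (8) to $M-1$ times (9), sum over $u$, and divide by $M^2$. All the $h_v$ cancel, which gives the claimed inequality.

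For each $u$, the tuple $(p^v)_v$ lies within $2\rho$ of $a^u$, and the tuple $(q^{vu})_v$ lies within $2\rho$ of $s^u$. Their convex combination (7) therefore lies in a ball of radius $2\rho$, and $x^v\in S_v$ by convexity. ∎

We now prove (a). Let $t_k=P_T(\Pi\bar X_k)$ and $\delta_k=\operatorname{dist}(\Pi\bar X_k,T)$, with $t_0=0$ and $\delta_0=0$. The tuple $w$ in (2) has zero sum and is normal to $T$ at $t_k$. Thus

$$\langle w,t_k\rangle=\max_{t\in T}\langle w,t\rangle=\theta\sum_v\|w^v\|.$$

By Lemma 1, the next tuple $X$ satisfies $\langle w,\Pi X-t_k\rangle\le0$ and $\|\Pi X\|\le2\rho\sqrt M$. Also $\|t_k\|\le\rho\sqrt M$. Consequently,

$$(k+1)^2\delta_{k+1}^2\le\|kw+\Pi X-t_k\|^2\le k^2\delta_k^2+9M\rho^2,$$

so $\delta_k\le3\rho\sqrt{M/k}$.

The kernel of $\Pi$ consists of the constant tuples. Hence all entries of $\bar X_k$ are within $\theta+\delta_k$ of one point. Entry $v$ belongs to $S_v$, which proves (a). ∎

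### Pointer jumping

Consider a complete $B$-ary tree of depth $L$. Each vertex at depth $i-1$ has a *level-$i$ pointer* to one of its children, and each leaf $\ell$ has a sign $\chi(\ell)\in\{\pm1\}$. All pointers and signs are independent and uniform. The *value* of the tree is the sign reached by following the pointers from the root.

In a *one-way game* on $t$ independent such trees, speakers $1,\dots,L$ write $\beta$ bits each, in this order. Speaker $i$ sees the earlier messages and all the data except the level-$i$ pointers. A referee sees the messages and all pointers, but no signs, and outputs $Z\in[-1,1]$.

**Lemma 2.** Let $p\ge2$ be even and suppose $\epsilon_L:=2L\sqrt{p/B}\le1$. If $V$ is the product of the $t$ values, then

$$|\mathbb E[ZV]|\le2^{L\beta/p}\,\epsilon_L^{\,t},$$

with the convention $0^0=1$.

*Proof.* We use induction on $L$, for all $t\ge0$ and $\beta$ at once. The case $t=0$ is trivial. For $L=0$, the referee has no information about the signs, and the claim holds.

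Let $L\ge1$. Write $j\in\{1,\dots,B\}^t$ for the root pointers and $Y$ for the remaining data, which form $tB$ trees of depth $L-1$. The first message is a function of $Y$ alone.

For a fixed string $\alpha\in\{0,1\}^\beta$, let $Z(\alpha,j,Y)$ be the output when the first message is replaced by $\alpha$. Put

$$G_\alpha(Y)=\mathbb E_j\big[Z(\alpha,j,Y)\,V(j,Y)\big].$$

By Jensen's inequality,

$$|\mathbb E[ZV]|^p\le\mathbb E_Y\max_\alpha G_\alpha^p\le\sum_\alpha\mathbb E_Y\,G_\alpha^p .$$

Expand $G_\alpha^p$ using independent copies $j^1,\dots,j^p$, and fix these copies. Let $O$ be the set of subtrees that they select an odd number of times. Then $\prod_rV(j^r,Y)$ is the product of the values of the subtrees in $O$.

Condition on the subtrees outside $O$. Running the $p$ games in parallel shows that $\prod_rZ(\alpha,j^r,Y)$ is the output of a one-way game on $|O|$ trees of depth $L-1$, with messages of $p\beta$ bits. The induction hypothesis gives

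$$|\mathbb E[ZV]|^p\le2^\beta\cdot2^{(L-1)\beta}\ \mathbb E\,\epsilon_{L-1}^{|O|}. \tag{10}$$

Let $\xi_1,\dots,\xi_B$ be independent signs with mean $\epsilon_{L-1}$. Expanding the $p$-th power, and using the independence of the $t$ roots, we find

$$\mathbb E\,\epsilon_{L-1}^{|O|}=\Big[\mathbb E\Big(\frac1B\sum_i\xi_i\Big)^p\Big]^t.$$

By symmetrization and Khintchine's inequality, $\sum_i(\xi_i-\epsilon_{L-1})$ has $L^p$ norm at most $2\sqrt{pB}$. The last display is therefore at most $(\epsilon_{L-1}+2\sqrt{p/B})^{pt}=\epsilon_L^{pt}$. Substituting this in (10) completes the induction. ∎

### Lower bound

**The instance.** Set

$$L=(M-1)N+1,\quad B=512L^3b,\quad \zeta=\frac\eta{2L},\quad a=\frac R{\sqrt{L+1}},\quad c=\min\{\rho,a\}.$$

Let $d=\lceil4L\zeta^{-2}\ln B\rceil$. There are $B^L$ unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $\zeta$ in absolute value. Indeed, a pair of normalized random sign vectors fails with probability at most $2e^{-d\zeta^2/2}\le2B^{-2L}$, and there are fewer than $B^{2L}/2$ pairs.

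Assign one such vector $u_\nu$ to each non-root vertex $\nu$ of the tree, using distinct vectors within each depth. We work in $(\mathbb R^d)^L\times\mathbb R^2$, which embeds in $\mathbb R^m$ by the hypothesis on $m$. Write its points as $x=(x_{(1)},\dots,x_{(L)},t)$.

For a leaf $\ell$, let $\ell|i$ be its ancestor at depth $i$, and define

$$p_\ell=a\big(u_{\ell|1},\dots,u_{\ell|L-1},\ \chi(\ell)\,u_\ell\big).$$

Level $i$ is *hidden* from node $v$ if $i\equiv v\pmod M$. A leaf *obeys* $v$ if its path follows the pointer at every level not hidden from $v$. Choose unit vectors $\omega_1,\dots,\omega_M\in\mathbb R^2$ with zero sum, and put

$$K=\operatorname{conv}\{(p_\ell,0):\ \text{all }\ell\},$$

$$S_v=\operatorname{conv}\Big(\{(p_\ell,c\,\omega_v):\ \text{all }\ell\}\ \cup\ \{(p_\ell,0):\ \ell\text{ obeys }v\}\Big).$$

Every generator has squared norm at most $La^2+c^2\le R^2$. Matching generators with the same leaf gives $d_H(S_v,K)\le c\le\rho$. The leaf $\ell^*$ reached by following all pointers obeys every node, so $(p_{\ell^*},0)$ is a common point. Thus Assumptions 2 and 3 hold. Neither $S_v$ nor $K$ depends on the levels hidden from $v$.

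**A good point reveals the value of the tree.** Define $y_0=1$ and

$$y_i(x)=\frac{\langle x_{(i)},u_{\ell^*|i}\rangle}a\quad(1\le i<L),\qquad y_L(x)=\chi(\ell^*)\,\frac{\langle x_{(L)},u_{\ell^*}\rangle}a .$$

Consider the affine functions

$$A_v=y_L+\sum_{i\text{ hidden from }v}(y_{i-1}-y_i),\qquad g_v=1-A_v-\frac{\langle\omega_v,t\rangle}c .$$

In $A_v$, each of $y_1,\dots,y_L$ has coefficient $-1$, $0$ or $1$. Hence $g_v$ is $\Lambda$-Lipschitz, where

$$\Lambda^2=\frac L{a^2}+\frac1{c^2}\le\frac{(L+1)^2}{R^2}+\frac1{\rho^2}.$$

Suppose that $\ell$ agrees with $\ell^*$ exactly up to depth $j$. At a generator belonging to $\ell$, we have $y_i=1$ for $i\le j$ and $|y_i|\le\zeta$ for $i>j$. Up to an error of $L\zeta$, the value of $A_v$ there is $1$ if $j=L$ or if level $j+1$ is hidden from $v$, and $0$ otherwise.

A leaf that obeys $v$ is always of the first kind. It follows that $g_v\le L\zeta$ at both types of generator, and hence on $S_v$.

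Each level is hidden from exactly one node, so $\sum_vg_v=(M-1)(1-y_L)$. Averaging the inequalities $g_v(x)\le L\zeta+\Lambda\,e(x)$ over $v$ yields

$$\Big(1-\frac1M\Big)\big(1-y_L(x)\big)\le\frac\eta2+\Lambda\,e(x).$$

Since $1-1/M\ge1/2$ and $\frac M{M-1}(L+1)\le MN+4$, we conclude that

$$y_L(x)\le0\quad\Longrightarrow\quad e(x)\ge(1-\eta)\,\Phi(MN+4,\theta). \tag{11}$$

**The reduction.** Fix the random bits of a protocol. We simulate it by a one-way game on one tree. Speaker $i$ represents the node from which level $i$ is hidden, and so knows that node's set and $K$.

The messages of round $r$ are written by speakers $(r-1)(M-1)+1,\dots,r(M-1)+1$. These speakers represent all $M$ nodes, and all messages of earlier rounds are available to them. Each speaker writes at most two messages, so we may take $\beta=2b$.

The referee computes $\hat x$ from the messages and $\ell^*$ from the pointers. It outputs the sign of $\langle\hat x_{(L)},u_{\ell^*}\rangle$, with ties broken as $+1$. This equals $\chi(\ell^*)$ whenever $y_L(\hat x)>0$.

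Apply Lemma 2 with $p=2Lb$, so that $\epsilon_L=1/8$. The correlation is at most $1/4$, so the referee is right with probability at most $5/8$. Thus $y_L(\hat x)\le0$ with probability at least $3/8$ over the tree.

Averaging over the random bits, we find one tree for which this event has probability at least $3/8$ over the random bits alone. Now (11) proves (b). ∎

## Appendix B: Proof of Theorem 2

The following lemma is the accelerated level method [16] with a known level.

**Lemma 3.** Suppose that $x_0$ and $\lambda\ge0$ are known, and that some $\bar x$ satisfies $e(\bar x)\le\lambda$ and $\|\bar x-x_0\|\le r$. Then $k$ projection rounds give a point $x_k$ with $e(x_k)^2\le\lambda^2+4r^2/k^2$.

*Proof.* The functions $\phi_v=\frac12\operatorname{dist}^2(\cdot,S_v)$ are convex and $1$-smooth. One projection gives the value and the gradient of $\phi_v$ at a point.

Put $z_0=x_0$ and $\alpha_k=2/(k+1)$. In round $k$, let $\ell_v$ be the linearization of $\phi_v$ at $(1-\alpha_k)x_{k-1}+\alpha_kz_{k-1}$. Let $z_k$ be the projection of $z_{k-1}$ onto

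$$\{z:\ \ell_v(z)\le\lambda^2/2\ \text{ for all }v\},$$

and set $x_k=(1-\alpha_k)x_{k-1}+\alpha_kz_k$.

These polyhedra contain $\bar x$, so $\sum_k\|z_k-z_{k-1}\|^2\le r^2$. For $\Delta_k=\max_v\phi_v(x_k)-\lambda^2/2$, smoothness and convexity give

$$\Delta_k\le(1-\alpha_k)\Delta_{k-1}+\tfrac12\alpha_k^2\|z_k-z_{k-1}\|^2.$$

Multiplying by $k(k+1)$ and summing yields $k(k+1)\Delta_k\le2r^2$. ∎

For the first bound in (a), take $x_0=0$, $\bar x=x^*$ and $\lambda=0$. For the second, spend one round on $x_0=P_{S_1}(0)$, and take $\bar x=P_K(x_0)$ and $\lambda=r=\rho$. The method runs whichever has the smaller bound.

We now prove (b).

**The instance.** Put $n=N+1$, $a=R/\sqrt{n+1}$ and $c=\min\{2\rho,a\}$. For orthonormal vectors $u_0,\dots,u_n$, let $p_j=a(u_1+\dots+u_j)$, with $p_0=0$. Define

$$S_1=\operatorname{conv}\big\{p_j+c\,\mathbf 1[j<n,\ j\text{ even}]\,u_0:\ 0\le j\le n\big\},$$

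$$S_2=\operatorname{conv}\big\{p_j-c\,\mathbf 1[j<n,\ j\text{ odd}]\,u_0:\ 0\le j\le n\big\}.$$

All other nodes hold $S_1$. The sets lie in the ball of radius $R$ and share the point $p_n$. Corresponding vertices are at distance at most $c\le2\rho$, so the convex hull of their midpoints can serve as $K$.

**One round reveals one direction.** Let $1\le k<n$, and let $z$ be orthogonal to $u_k,\dots,u_n$. We claim that $P_{S_v}(z)$ lies in the convex hull of vertices $0,\dots,k$.

The vertices of $S_v$ have only two different $u_0$-coordinates, and both occur among vertices $k-1$ and $k$. Suppose that a convex combination has positive weight on a vertex beyond $k$. Move the weight of each such vertex to the one of $k-1$, $k$ with the same $u_0$-coordinate.

The coordinates along $u_0,\dots,u_{k-1}$ do not change. The others remain nonnegative and do not increase, and the coordinate along $u_{k+1}$ strictly decreases. The new point is strictly closer to $z$, which proves the claim. In particular, $P_{S_v}(z)$ depends only on $z$ and $u_0,\dots,u_k$.

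Fix $u_0$ arbitrarily. After the queries of round $k$, choose $u_k$ orthogonal to the earlier vectors $u_i$ and to all queries so far. Finally, choose $u_n$ in the same way, and also orthogonal to $\hat x$. The dimension $(M+1)N+3$ suffices for these choices. By the claim, all replies are consistent with the final instance.

**The error.** Let $y_0=1$, $y_j=\langle x,u_j\rangle/a$ for $j\ge1$, and $t=\langle x,u_0\rangle$. The affine functions

$$g_1=\sum_{j<n,\ j\text{ even}}(y_j-y_{j+1})-\frac tc,\qquad g_2=\sum_{j<n,\ j\text{ odd}}(y_j-y_{j+1})+\frac tc$$

vanish on $S_1$ and $S_2$, respectively. They are $\Lambda$-Lipschitz, where

$$\Lambda^2=\frac n{a^2}+\frac1{c^2}\le\frac{(N+2)^2}{R^2}+\frac1{4\rho^2}.$$

Their sum is $1-y_n$, which equals $1$ at $\hat x$. Hence $e(\hat x)\ge1/(2\Lambda)\ge\Phi(2N+4,\rho)$. ∎

## Appendix C: Proof of Theorem 3

**Lemma 4.** Let $M=2$. Suppose that both nodes know points $p^1\in S_1$ and $p^2\in S_2$ with $\|p^1-p^2\|\le2\sigma$, where $\sigma>0$. Then $n$ further projection rounds give $e(\hat x)\le\Phi(2n,\sigma)$.

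*Proof.* For $n=0$, take the midpoint. Otherwise, put $\gamma=R^2/(4n\sigma^2)$ and $z_0^2=-z_0^1=\gamma(p^1-p^2)$. For $0\le k<n$, perform the Peaceman–Rachford step

$$x_k^v=P_{S_v}(z_k^v),\qquad z_{k+1}^2=2x_k^1-z_k^1,\qquad z_{k+1}^1=2x_k^2-z_k^2.$$

The vector $y_k=(z_k^2-z_k^1)/2$ satisfies $y_{k+1}=y_k+x_k^1-x_k^2$. Each map $2P_{S_v}-I$ is nonexpansive and fixes $x^*$. Therefore

$$\frac12\sum_v\|z_k^v-x^*\|^2=\Big\|\frac{z_k^1+z_k^2}2-x^*\Big\|^2+\|y_k\|^2$$

is nonincreasing in $k$. It follows that

$$\|y_n\|^2\le R^2+4\gamma^2\sigma^2=4\sigma^2\gamma(n+\gamma).$$

The points $(\gamma p^v+\sum_{k<n}x_k^v)/(n+\gamma)$ lie in $S_v$, and their difference is $y_n/(n+\gamma)$. Their midpoint $\hat x$ satisfies

$$e(\hat x)^2\le\frac{\sigma^2\gamma}{n+\gamma}=\Phi(2n,\sigma)^2.\qquad∎$$

For (a), use two rounds to obtain $p^1=P_{S_1}(0)$ and $p^2=P_{S_2}(p^1)$. Then apply Lemma 4 with $\sigma=\rho$ and $n=N-2$.

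Writing $H=\frac R2\sqrt{\varepsilon^{-2}-\rho^{-2}}$, we see that $\lceil H\rceil+2$ rounds suffice. By Theorem 2(b), at least $H-2$ rounds are needed.

For (b), first run $k=\lceil N^{2/3}\rceil$ iterations of Chord Averaging. By Appendix A, the entries of $\bar X_k$ satisfy the hypothesis of Lemma 4 with $\sigma=\frac\rho2(1+6\sqrt{2/k})$. Apply the lemma with $n=N-3k$, which is positive for large $N$. Then

$$\Phi(2n,\sigma)\le\max\Big\{\frac Nn,\frac{2\sigma}\rho\Big\}\,\Phi(2N,\rho/2),$$

and the maximum is $1+O(N^{-1/3})$. ∎

## Appendix D: Proof of Theorem 4

**Part (a).** Any point of $S_1$ has error at most $2\rho$, and one exchange distributes it. Alternatively, run Lemma 3 with $x_0=0$ and $\lambda=0$, using one exchange for each projection round. This gives error at most $2R/\lfloor N/D\rfloor\le4DR/N$.

**Part (b).** Choose nodes $u,v$ with $d(u,v)+d(v,u)=D$. Give them the two sets of the instance of Appendix A with $M=2$, and give $K$ to every other node. Assumptions 2 and 3 still hold.

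Two parties, playing $u$ and $v$, can simulate the network. Both know $K$, so both can simulate the other nodes. Define

$$t_1^u=t_1^v=1,\qquad t_{k+1}^u=t_k^v+d(v,u),\qquad t_{k+1}^v=t_k^u+d(u,v).$$

The message of $u$ in network round $s$ depends on the private data of $v$ only through the messages that $v$ sent up to round $s-d(v,u)$. The symmetric statement holds for $v$. By induction, in two-party round $k$, each party $w\in\{u,v\}$ can send all its network messages of rounds before $t_{k+1}^w$.

Since $t_{2j+1}^w=1+jD$, both parties know the entire network transcript after $2\lceil N/D\rceil$ rounds. One more round publishes it. We obtain a two-node protocol with $2\lceil N/D\rceil+1$ rounds and messages of $MNb$ bits.

The proof of Theorem 1(b), with $\eta=1/2$, now gives with probability at least $3/8$

$$e(\hat x)\ge\tfrac12\,\Phi\big(4\lceil N/D\rceil+6,\ \rho/2\big)\ge\tfrac12\,\Phi(14N/D,\ \rho/2)\ge\tfrac1{40}\min\{\rho,DR/N\}.$$

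**Part (c).** Take an instance from (b) in $\mathbb R^{m-1}$ with $R\le1$, and define

$$\tilde S_v=\{(y,s):\ \operatorname{dist}(y,S_v)\le s\}.$$

Define $\tilde K$ in the same way. Since $|\operatorname{dist}(y,S_v)-\operatorname{dist}(y,K)|\le\rho$, we have $d_H(\tilde S_v,\tilde K)\le\rho$.

The function $\operatorname{dist}(y,S_v)-s$ is $\sqrt2$-Lipschitz. Hence every $\tilde S_v$ contains the unit ball about $(x^*,\sqrt2)$. The minimum of $f$ is attained, at $(x^*,0)$ if $\mu=0$ and by strong convexity if $\mu=1$. Because the sets have a common interior point, the normal cone of their intersection is the sum of their normal cones [18, Corollary 23.8.1]. This gives the optimality condition of [1].

Let $\hat x=(\hat y,\hat s)$ be the output, and let $\tilde e$ denote the feasibility error for the sets $\tilde S_v$. The same Lipschitz bound gives $\hat s+\sqrt2\,\tilde e(\hat x)\ge e(\hat y)$. Also $f(\hat x)\ge\hat s$ and $f^*\le f(x^*,0)\le\mu R^2/2$.

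Apply (b) to the protocol that outputs $\hat y$. On some instance, with probability at least $3/8$,

$$f(\hat x)-f^*+\sqrt2\,\tilde e(\hat x)\ge\frac1{40}\min\Big\{\rho,\frac{DR}N\Big\}-\frac{\mu R^2}2.$$

For $\mu=0$, choose $R=1$. For $\mu=1$, choose $R=\min\{\rho N/D,\ D/(40N)\}$. The right side is then at least $DR/(80N)$, which is the claimed bound. ∎

## Appendix E: Finite Precision

In this appendix, constants may depend on $M,N,R,\rho$, but not on $m$. All vectors sent by our algorithms lie in a ball of constant radius $R'$. This ball has a $\tau$-net with at most $(1+2R'/\tau)^m$ points. Rounding to the net therefore takes $O(m)$ bits for fixed $\tau$. All nodes compute shared quantities from the rounded messages.

- **Chord Averaging.** Use the radius $2\rho+\tau$ in (6), so that the comparison points in (9) remain admissible. Rounding the vectors $r^u$ costs at most $2MR\tau$ in (5), and the projections in (7) move by at most $\tau$. The directions $w$ are bounded. Thus Lemma 1 and the recursion for $k^2\delta_k^2$ hold up to $O(\tau)$.
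- **Lemma 3.** The linearizations change by $O(\tau)$ on the ball of radius $r$ about $\bar x$. Raise the level by a bound on this error. The polyhedra then still contain $\bar x$, all iterates stay in that ball, and the bound on $\Delta_k$ grows by $O(\tau)$.
- **Lemma 4.** The reflections are nonexpansive, so the iterates and the output move by $O(\tau)$.

In each case, the additional error tends to zero with $\tau$, uniformly over instances and dimensions. For sufficiently large $m$, the upper and lower bounds for protocols therefore hold in the same model. ∎
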